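# The Limits of Componentwise t-Statistics for Testing Equality of Means in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized component test averages $p$ squared two-sample $t$-statistics, and refines its centering in order to reach dimensions far beyond the square of the sample size $n$. We ask whether power can be carried into this range by any use of the $t$-statistics. We assume comparable sample sizes, weakly dependent sub-exponential components, and $p$ at most polynomial in $n$. Let $D$ be the root mean square noncentrality, and suppose the differences of sample means have root mean square skewness at most $\Gamma n^{-1/2}$. For each $c<2\Gamma$, if the variances are unrestricted and the tail constant is large enough, no test based on the componentwise sample means and variances does asymptotically better than guessing at $D=cn^{-1/2}$, in the minimax sense. For tests based on the $t$-statistics alone, this holds even when all variances are known. When $p/n^2\to\infty$, an explicit test based on means and variances succeeds for every $c>2\Gamma$. Adding the sample third moments permits detection whenever $D^2\gg p^{-1/2}+n^{-2}$. Thus, for a large tail constant, means and variances suffice for rate-optimal testing if and only if $p=O(n^2)$.

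**Keywords:** Edgeworth expansion; large $p$; minimax testing; skewness; summary statistics

## 1 Introduction

High-dimensional comparisons of two populations often begin by reducing each component to two means and two standard deviations, or further to a single $t$-statistic. The reduction is cheap, and $t$-statistics do not depend on the units of the components. For independent normal components, the means and variances are sufficient. We determine what the reduction costs when the data may be skewed.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples in $\mathbb R^p$, with mean vectors $\mu_1,\mu_2$ and positive component variances $\sigma_{1j}^2,\sigma_{2j}^2$. The null hypothesis is $H_0:\mu_1=\mu_2$. Departures from it are measured by

$$
D^2=p^{-1}\sum_{j=1}^p\Delta_j^2,\qquad \Delta_j=(\mu_{1j}-\mu_{2j})/\tau_j,\qquad \tau_j^2=\sigma_{1j}^2/n+\sigma_{2j}^2/m .
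$$

For independent normal components with known variances, detection is possible exactly when $D^2\gg p^{-1/2}$ (Ingster & Suslina (2003)).

The order $p=n^2$ recurs in work on scale-invariant tests. The statistics of Srivastava & Du (2008) and Srivastava et al. (2013) can acquire a non-negligible bias there. Feng et al. (2015), whose work is closest to ours, analyzed this bias and corrected it, reaching dimensions between $n^2$ and $n^3$. Gregory et al. (2015) introduced the generalized component test (GCT), with one centering designed for $p=o(n^2)$ and another for $p=o(n^6)$. Their consistency statement is made only for $p=o(n^2)$. Hu et al. (2019) obtained a null limit with no restriction on the growth of $p$ for normal data, and again studied power for $p=o(n^2)$. Park & Ayyala (2013) and Feng & Sun (2015) avoid dimension restrictions by using leave-out variance estimates, which require the individual observations. Delaigle et al. (2011) studied how skewness affects the tails of $t$-statistics in sparse problems.

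These results concern particular statistics. They leave open whether a better function of the $t$-statistics, or a better centering, could retain full power beyond $n^2$. We show that neither can, and we find the sharp constant in the obstruction. We know of no earlier lower bound of this kind. The proof builds on the use of priors with matched moments (Lepski et al. (1999), Cai & Low (2011)). Here the objects to be matched are Edgeworth expansions of arbitrary order, and the kurtosis is used to conceal the shift in mean.

Section 2 defines the statistics, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Test Statistics

Let $s_j^2$ and $\vartheta_j^2$ be the unbiased sample variances of component $j$, and put

$$
\hat\tau_j^2=s_j^2/n+\vartheta_j^2/m,\qquad t_j=(\bar X_j-\bar Y_j)/\hat\tau_j .
$$

Ratios with a zero denominator are set to zero. A *summary test* is any test, possibly randomized, that depends on the data only through $(\bar X_j,\bar Y_j,s_j^2,\vartheta_j^2)_{j\le p}$. Every rule for combining the componentwise Welch $p$-values is a summary test.

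The GCT rejects for large $|G_n|$, where

$$
G_n=p^{1/2}(T_n-\hat\xi_n)/\hat\zeta_n,\qquad T_n=p^{-1}\sum_jt_j^2,
$$

$$
\hat\zeta_n^2=\sum_{|k|<L}\frac{w(k/L)}{p-|k|}\sum_{j=1}^{p-|k|}(t_j^2-T_n)(t_{j+|k|}^2-T_n),
$$

and $w$ is the Parzen or trapezoid window. The moderate-$p$ version has $\hat\xi_n=1$ and is a summary test. The large-$p$ version computes $\hat\xi_n$ from higher central sample moments.

We introduce two further statistics. Let $\mathrm{He}_\ell$ be the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_\ell \mathrm{He}_\ell(x)z^\ell/\ell!$. With $\hat\rho_j=s_j^2/(n\hat\tau_j^2)$ and $\hat v_j=\hat\rho_j^2+(1-\hat\rho_j)^2n/m$, define

$$
S_n=p^{-1}\sum_j\Big\{\mathrm{He}_2(t_j)-\tfrac1{20}\mathrm{He}_6(t_j)+\tfrac1{20}\mathrm{He}_8(t_j)-2\hat v_j/n\Big\}. \tag{1}
$$

This uses only means and variances. Next let $\hat\mu_{3j}$ and $\hat\nu_{3j}$ be the third central sample moments of the two samples. With $\hat g_j=(\hat\mu_{3j}/n^2-\hat\nu_{3j}/m^2)/\hat\tau_j^3$, define

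$$
S_n^{(3)}=p^{-1}\sum_j\Big\{\mathrm{He}_2(t_j)-\tfrac13\mathrm{He}_4(t_j)+\tfrac1{20}\mathrm{He}_8(t_j)-\tfrac23t_j\hat g_j+2\hat g_j^2\Big\}. \tag{2}
$$

## 3 Main Results

Let $Z_j=(\bar X_j-\bar Y_j)/\tau_j-\Delta_j$ and $\gamma_j=n^{1/2}EZ_j^3$. The maximal correlation of two random variables is the supremum of the correlations between square-integrable functions of them. Let $\varrho_{jk}$ be the larger of the maximal correlations of $(X_{1j},X_{1k})$ and of $(Y_{1j},Y_{1k})$. For fixed $K,M,\Gamma>0$, we use the following conditions.

**(C.1)** $n/m\to\lambda\in(0,\infty)$, $p\to\infty$, and $p\le n^K$.

**(C.2)** Every standardized component $U$ of $X_1$ or $Y_1$ satisfies $E\exp(|U|/M)\le2$.

**(C.3)** $\max_j\sum_k\varrho_{jk}\le M$.

**(C.4)** $p^{-1}\sum_j\gamma_j^2\le\Gamma^2$.

Condition (C.1) is assumed throughout. The risk of a test $\varphi$ at radius $r$ is

$$
R_n(\varphi,r)=\sup_{D=0}E\varphi+\sup_{D\ge r}E(1-\varphi),
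$$

where the suprema run over pairs of populations satisfying (C.2)–(C.4). A test that ignores the data has risk one.

**Theorem 1** *Let $0<c<2\Gamma$. There is $M_0=M_0(c,\Gamma,\lambda)$, not depending on $K$, such that the following hold for $M\ge M_0$.*

*(i) Every sequence of summary tests satisfies $\liminf R_n(\varphi_n,cn^{-1/2})\ge1$.*

*(ii) For tests that depend only on $(t_1,\dots,t_p)$, this remains true when the populations are restricted to have independent components with unit variances, with $X_1$ bounded and $Y_1$ standard normal.*

**Theorem 2** *Fix any $M$ and $\Gamma$, and let positive sequences $\eta_n,r_n$ satisfy $p^{-1/2}+n^{-2}=o(\eta_n)$ and $\eta_n=o(r_n^2)$.*

*(i) If $\liminf n^{1/2}r_n>2\Gamma$, the summary test $1\{S_n>\eta_n\}$ has risk tending to zero at radius $r_n$.*

*(ii) The test $1\{S_n^{(3)}>\eta_n\}$ has risk tending to zero at radius $r_n$, with no further condition on $r_n$.*

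When $p/n^2\to\infty$, the constant $2\Gamma$ is therefore sharp. Every larger constant can be attained for every $M$, and every smaller one fails once $M$ is large.

**Corollary 1** *Let $M$ be sufficiently large in terms of $\Gamma$ and $\lambda$. The smallest risk of a summary test at radius $r_n$ tends to zero if $r_n^2/(p^{-1/2}+n^{-1})\to\infty$, and to one if this ratio tends to zero. For unrestricted tests, the corresponding rate lies between $p^{-1/2}$ and $p^{-1/2}+n^{-2}$. Hence summary tests attain the minimax rate if and only if $p=O(n^2)$.*

**Remark 1** The populations used for Theorem 1(i) have widely varying variances and large variance ratios. Some uncertainty about the variances is necessary there. If they are known, the rescaled statistic of Chen & Qin (2010),

$$
p^{-1}\sum_j\{(\bar X_j-\bar Y_j)^2-\hat\tau_j^2\}/\tau_j^2,
$$

is unbiased for $D^2$ and detects $D^2\gg p^{-1/2}$. In Theorem 1(ii) the variances are known, so the loss comes from Studentization alone.

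### 3.1 Technical Details

Fix a component and drop its index. Put

$$
\rho=\sigma_1^2/(n\tau^2),\qquad v=\rho^2+(1-\rho)^2n/m,\qquad \kappa=n(EZ^4-3),\qquad W=\hat\tau^2/\tau^2,
$$

so that $t=(Z+\Delta)W^{-1/2}$. A tilde means that $W$ has been replaced by $\tilde W=\max(W,1/2)$. If $\Delta=\theta n^{-1/2}$ with $\theta$ bounded, Lemma 2 in the Appendix gives, with errors $O(n^{-2})$,

$$
\begin{aligned}
E\,\mathrm{He}_2(\tilde t)&\simeq(\theta^2-2\gamma\theta+2\gamma^2+2v)/n, & E\,\mathrm{He}_6(\tilde t)&\simeq40\gamma^2/n,\\
E\,\mathrm{He}_4(\tilde t)&\simeq(16\gamma^2-8\gamma\theta-2\kappa+6v)/n, & E\,\mathrm{He}_8(\tilde t)&\simeq0 .
\end{aligned}\tag{3}
$$

A centering can remove $2\gamma^2+2v$ from the first expression. What remains is $\theta(\theta-2\gamma)$, which vanishes at $\theta=2\gamma$ as well as at zero.

That shift is still visible in other moments. However, reflecting half of the components erases the odd moments, and a change of kurtosis erases the trace left in $\mathrm{He}_4$. The main work is to show that the concealment can be continued to every order while the observations stay in a fixed bounded interval.

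In (1), the $\mathrm{He}_6$ term cancels $2\gamma^2/n$, and the $\mathrm{He}_8$ term keeps the mean positive under large shifts. In (2), the third moments also cancel the cross term $\gamma\theta$. The use of sample skewness to correct a $t$-statistic goes back at least to Johnson (1978).

### 3.2 Power of the Generalized Component Test

The large-$p$ GCT is not a summary test, but it uses higher moments only in its centering. Call a centering *shift invariant* if it is unchanged when one vector is added to every $X_i$. This covers both GCT centerings, any other function of central sample moments, and any constant chosen with knowledge of the null distribution.

**Theorem 3** *Suppose that $H_0$, (C.2) and (C.3) hold, that the laws of $X_{1j}$ and $Y_{1j}$ do not depend on $j$, and that $L=O(p^{1/2})$. There is a number*

$$
\Delta^*=2\gamma n^{-1/2}+O(n^{-3/2})
$$

*such that the statistics obtained after adding $\tau\Delta^*$ to every $X_{ij}$, marked by an asterisk, satisfy*

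$$
p^{1/2}(T_n^*-T_n)=O_P(n^{-1/2}),\qquad \hat\zeta_n^{*2}-\hat\zeta_n^2=O_P(n^{-1/2}).
$$

*Consequently, if the centering is shift invariant, $\hat\zeta_n^2$ is bounded away from zero in probability, and $G_n\to N(0,1)$ in distribution, then the power of the level-$\alpha$ GCT against this alternative tends to $\alpha$.*

If $\gamma$ stays away from zero and $p/n^2\to\infty$, this alternative has $p^{1/2}D^2\to\infty$. By Theorem 2(ii), $S_n^{(3)}$ detects it with error probabilities tending to zero.

## 4 Conclusions

Over the classes considered here, $p\asymp n^2$ is the largest dimension at which componentwise means and variances support rate-optimal testing. Beyond it, further components do not improve the rate at which summary tests detect a shift. One more sample moment per component and sample restores the optimal rate at least up to $p\asymp n^4$. In the GCT, placing that moment in the centering does not help, whereas in (2) it multiplies the signed $t$-statistic.

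The results are asymptotic, and we have not studied the finite-sample behavior of (1) and (2). We do not know whether Theorem 1 extends to exponentially large $p$, or whether part (i) holds with bounded variance ratios.

## Appendix: Proofs of main results

Write $h=n^{-1/2}$ and $\lambda_n=n/m$. For one component, let $U_i$ and $U_i'$ be the standardized observations in the two samples, and let

$$
V=\big(n^{1/2}\bar U,\ n^{1/2}(\overline{U^2}-1),\ m^{1/2}\bar U',\ m^{1/2}(\overline{U'^2}-1)\big).
$$

Then $Z=\rho^{1/2}V_1-(1-\rho)^{1/2}V_3$ and

$$
W=\rho\,\frac{1+hV_2-h^2V_1^2}{1-h^2}+(1-\rho)\,\frac{1+h\lambda_n^{1/2}V_4-h^2\lambda_nV_3^2}{1-h^2\lambda_n}. \tag{A.1}
$$

We allow $\rho=1$, which gives the one-sample $t$-statistic.

Under (C.2), every moment of $V$ is uniformly bounded. Hence $P(|V|>n^{1/8})=O(n^{-k})$ for every $k$. On the complementary event, $W>1/2$ for large $n$, and Taylor remainders after order $h^N$ are bounded by $h^{N+1}$ times a polynomial in $|V|$. This has two consequences, both uniform over the class:

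- With probability tending to one, $W_j=\tilde W_j$ for all $j$.
- Expectations of polynomials in $Z$, $\tilde W^{-1/2}$ and $\hat\rho$ can be expanded term by term to any order. The same holds with $\tilde g$, the truncated version of $\hat g$, after normalized sums of third powers are appended to $V$.

For independent pairs $(A_i,B_i)$, the maximal correlation of the vectors $(A_i)_i$ and $(B_i)_i$ is the largest of the individual maximal correlations (Witsenhausen (1975)). So if $f_j$ is a function of the data in component $j$, (C.3) gives

$$
\mathrm{Var}\Big(\sum_jf_j\Big)\le M\sum_j\mathrm{Var}(f_j). \tag{A.2}
$$

Theorem 1 rests on the next lemma, which is proved last.

**Lemma 1** *Let $U'$ be standard normal, let $\rho=\rho_n$ have a limit in $(0,1]$, and let $0<c<2\Gamma$. There is $B<\infty$ with the following property. For every even $N\ge2$ there are a finite set of pairs $(\theta,F)$ and, for all large $n$, distributions $\pi_{0n},\pi_{1n}$ on this set, such that:*

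*(a) each $F$ is a standardized absolutely continuous law on $[-B,B]$, and $U\sim F$ gives $|\gamma|\le\Gamma$;*

*(b) $\theta=0$ under $\pi_{0n}$, while $\liminf\int\theta^2d\pi_{1n}>c^2$;*

*(c) if $U\sim F$, $\Delta=h\theta$, and $\varepsilon$ is an independent fair sign, then the mixture laws of $\varepsilon t$ under $\pi_{0n}$ and $\pi_{1n}$ differ by $o(h^N)$ in total variation.*

**Proof 1 (Theorem 1)** Fix an even $N\ge2K$. Draw $(\theta_j,F_j)$ independently across components, from $\pi_{0n}$ for the null prior and from $\pi_{1n}$ for the alternative prior. Draw independent fair signs $\varepsilon_j$. Given these, let $U_{ij}\sim F_j$ be independent.

For (ii), use Lemma 1 with $\rho_n=m/(n+m)$. Set $X_{ij}=\varepsilon_j(U_{ij}+h\theta_j\tau)$ with $\tau^2=1/n+1/m$, and take the $Y_{ij}$ independent standard normal. All the resulting populations satisfy (C.2)–(C.4) once $M$ is large in terms of $B$.

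The two mixture laws of $(t_1,\dots,t_p)$ are product measures, at distance at most $p\cdot o(h^N)=o(1)$. Under the alternative prior, $P(D\ge ch)\to1$ by Chebyshev's inequality. Every test based on the $t_j$ therefore has risk at least $1-o(1)$.

For (i), use Lemma 1 with $\rho_n=1$. Set

$$
X_{ij}=\varepsilon_je^{\omega_j}(U_{ij}+\theta_j/n),\qquad Y_{ij}\sim N(0,1/n),
$$

where the $\omega_j$ are independent and uniform on $[0,\ell_n]$. Now $|\Delta_j|=h|\theta_j|\{1+o(1)\}$ uniformly in $j$, and (C.2)–(C.4) again hold. The second sample is independent of the first and has the same law under both priors.

The pair $(\bar X_j,s_j^2)$ is equivalent to $(\varepsilon_jt_j^\circ,\ \omega_j+\log s_j^\circ)$. Here $t_j^\circ$ and $s_j^\circ$ are the one-sample $t$-statistic and standard deviation of the values $U_{ij}+\theta_j/n$. By conditioning on $(\varepsilon_jt_j^\circ,s_j^\circ)$, the law of this pair is within

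$$
E\min(1,|\log s_j^\circ|/\ell_n)
$$

of the product of the law of $\varepsilon_jt_j^\circ$ and the uniform law on $[0,\ell_n]$. Since $s_j^\circ>0$ almost surely, we can choose $\ell_n$ so that this bound is at most $1/(np)$ under both priors. The two laws of all the summaries then differ by $o(1)$, and we conclude as before. ∎

**Proof 2 (Theorem 2 and Corollary 1)** It suffices to treat the truncated statistics. Let $f$ be a truncated summand of (1) or (2). With the centered laws held fixed, $Ef=\sum_{k=0}^8m_k\Delta^k$ is a polynomial in $\Delta$.

The mean of $\mathrm{He}_\ell$ under $N(\Delta,1)$ is $\Delta^\ell$. Hence each $m_k$ is within $O(h)$ of the corresponding coefficient of

$$
\Lambda(\Delta)=\Delta^2-\Delta^6/20+\Delta^8/20\quad\text{for (1)},\qquad
\Lambda(\Delta)=\Delta^2-\Delta^4/3+\Delta^8/20\quad\text{for (2)}.
$$

In both cases $\Lambda(\Delta)\ge(\Delta^2+\Delta^8)/C$ for a constant $C$. In the first case, also $\Lambda(\Delta)\ge0.99\Delta^2$.

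We need $m_0$ and $m_1$ more precisely. Take $\Delta=h\theta$. Since $E\hat v=v+O(h^2)$, (3) shows that for (1),

$$
Ef=h^2(\theta^2-2\gamma\theta)+O(h^4).
$$

For (2), write $\tilde g=g_0\tilde W^{-3/2}$, where $g_0=(\hat\mu_3/n^2-\hat\nu_3/m^2)/\tau^3$. The standard covariances of sample moments give

$$
Eg_0=h\gamma+O(h^3),\qquad \mathrm{Cov}(Z,g_0)=h^2\kappa+O(h^4),\qquad \mathrm{Cov}(Z,W)=h\gamma .
$$

By Lemma 2, $E\tilde t=h(\theta-\gamma/2)+O(h^3)$. Therefore

$$
E\tilde t\tilde g=h^2(\gamma\theta+\kappa-2\gamma^2)+O(h^4),\qquad E\tilde g^2=h^2\gamma^2+O(h^4).
$$

The terms of order $h^3$ in these two products are odd polynomials in the normalized sums, so they contribute only $O(h^4)$. Combining with (3) gives $Ef=h^2\theta^2+O(h^4)$ for (2).

Now take $\theta=0,\pm1$ and use $m_3=O(h)$. This gives $m_0=O(h^4)$ in both cases. It also gives $m_1=-2h\gamma+O(h^3)$ for (1), and $m_1=O(h^3)$ for (2). Put $\bar\Lambda=p^{-1}\sum_j\Lambda(\Delta_j)$. Since $h^3|\Delta|\le h\Delta^2+h^5$, we have for arbitrary shifts

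$$
\begin{aligned}
E\tilde S_n&=\{1+O(h)\}\bar\Lambda-2hp^{-1}\sum_j\gamma_j\Delta_j+O(h^4),\\
E\tilde S_n^{(3)}&=\{1+O(h)\}\bar\Lambda+O(h^4).
\end{aligned}\tag{A.3}
$$

For (i), there is $c>2\Gamma$ such that $D\ge ch$ on the alternative for large $n$. Write $D^2=D_0^2+D_1^2$, where $D_0^2$ collects the components with $|\Delta_j|\le h^{1/2}$. The $\gamma_j$ are bounded by (C.2). By (C.4),

$$
2hp^{-1}\sum_j|\gamma_j\Delta_j|\le2\Gamma hD_0+Ch^{1/2}D_1^2
\le\frac{2\Gamma}{c}\Big(D_0^2+\frac{D_1^2}2\Big)+Ch^{1/2}D_1^2 .
$$

Also $\bar\Lambda\ge(1-h^2)D_0^2+0.99D_1^2$. Thus $E\tilde S_n\ge\{1-2\Gamma/c-o(1)\}\bar\Lambda$. In both (i) and (ii), the mean under the alternative is at least a constant multiple of $\bar\Lambda$, and $\bar\Lambda\ge r_n^2/C$.

As a polynomial in $\Delta$, the summand $f$ has coefficients with bounded variances. Its leading coefficient $\tilde W^{-4}/20$ has variance $O(h^2)$. So $\mathrm{Var}f\le C(1+\Delta^{14}+h^2\Delta^{16})$. For any $\delta>0$ we have $\Delta^{14}\le C_\delta+\delta\Delta^{16}$, and moreover $p^{-2}\sum_j\Delta_j^{16}\le C\bar\Lambda^2$. By (A.2), each statistic has variance at most

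$$
C_\delta/p+C(\delta+h^2)\bar\Lambda^2 .
$$

Since $\delta$ is arbitrary, this is $o(\bar\Lambda^2)$ uniformly over the alternative. Under the null, the mean is $O(n^{-2})$ and the variance is $O(1/p)$. Chebyshev's inequality proves Theorem 2.

For the corollary, it remains to show that no test succeeds when $r_n^2=o(p^{-1/2})$. Take independent normal components with unit variances, $\mu_2=0$, and $\Delta_j=\pm r_n$ with independent fair signs. The chi-squared divergence of this mixture from the null is $\cosh^p\{(1+\lambda_n)r_n^2\}-1$, which tends to zero. Combine this with Theorem 2 and with Theorem 1 for $c=\Gamma$. ∎

**Proof 3 (Theorem 3)** Define $\Delta^*=-2E(Z/\tilde W)/E(1/\tilde W)$. Expansion gives $E(Z/\tilde W)=-h\gamma+O(h^3)$ and $E(1/\tilde W)=1+O(h^2)$, so $\Delta^*$ has the stated form.

Let $x_j=Z_j^2/\tilde W_j$. The shift changes $x_j$ by

$$
u_j=(2Z_j\Delta^*+\Delta^{*2})/\tilde W_j,
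$$

which has mean exactly zero and variance $O(h^2)$. By (A.2), $p^{-1/2}\sum_ju_j=O_P(h)$. This is the first assertion.

Put $y_j=2x_j+u_j$, and let a circle denote subtraction of the average over $j$. With probability tending to one,

$$
\hat\zeta_n^{*2}-\hat\zeta_n^2=\sum_{|k|<L}\frac{w(k/L)}{p-|k|}\sum_jy_j^\circ u_{j+k}^\circ ,
$$

where the inner sum is over $1\le j,\,j+k\le p$. Replacing $p-|k|$ by $p$ changes this by at most $CL^2p^{-2}\|y^\circ\|\|u^\circ\|=O_P(h)$.

The Parzen window is positive definite. The trapezoid window is a difference of two triangular windows with bounded coefficients. In either case $w(k/L)=\int e^{iks}\nu_L(ds)$ for signed measures $\nu_L$ of uniformly bounded variation. The modified sum is therefore bounded in absolute value by

$$
p^{-1}\int\Big|\sum_jy_j^\circ e^{ijs}\Big|\,\Big|\sum_ju_j^\circ e^{ijs}\Big|\,|\nu_L|(ds).
$$

The means of $y_j$ and $u_j$ do not depend on $j$. So each inner sum is a combination of the mean-centered variables with coefficients of modulus at most 2. By (A.2) and the Cauchy–Schwarz inequality, the display has expectation $O(h)$. This is the second assertion.

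A shift invariant centering is the same for both data sets. Under the final assumptions, therefore, $G_n^*-G_n=o_P(1)$. ∎

Give $\theta$ weight one, and give an $\ell$th cumulant of $U$ or $U'$ weight $\ell-2$. Put

$$
a=-\gamma/3,\qquad b=\gamma^2/2-\kappa/12+v/4 .
$$

**Lemma 2** *Assume (C.2), and let $\Delta=h\theta$ with $\theta$ bounded. To every order in $h$, $E\,\mathrm{He}_\ell(\tilde t)/\ell!$ is given by the coefficient of $z^\ell$ in a formal series $\exp\{\sum_{k\ge1}h^k\chi_k(z)\}$. The polynomial $\chi_k$ has degree at most $k+2$, the parity of $k$, and no constant term. Its coefficients are continuous in $(\rho,\lambda_n)$ and polynomial in $\theta$ and the cumulants, with monomials of weights $k,k-2,\dots$. Moreover,*

$$
\chi_1(z)=(\theta-\gamma/2)z+az^3,\qquad \chi_2(z)=(v+7\gamma^2/8-\gamma\theta/2)z^2+bz^4 .
$$

**Proof 4 (Lemma 2)** The counting argument is classical; see Hall (1992, Chapter 2). By (A.1), $t$ has a Taylor series $\sum_kh^kP_k(V)$ with $P_0=Z$. The monomials of $P_k$ have degrees $k+1,k-1,\dots$.

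Consider a joint cumulant of $\ell$ nonconstant monomials from this series, of total degree $d$. By the formula of Leonov & Shiryaev (1959), it is a sum of products of cumulants of entries of $V$. The sum runs over the partitions of the $d$ factors that connect all $\ell$ monomials. Such a partition has $s\le d-\ell+1$ cells.

A cell of size $i$ contributes $h^{i-2}$. The Taylor coefficients contribute a power of $h$ that is at least $d-\ell$ and has the same parity as $d-\ell$. The total power is thus at least $(d-2s)+(d-\ell)\ge\ell-2$, and it has the parity of $\ell$. Constant monomials affect only the mean and occur at odd powers of $h$. The formal cumulant generating function is therefore $z^2/2+\sum_kh^k\chi_k(z)$, with the stated degrees and parities. The generating function of the Hermite polynomials gives the first claim.

For the weights, take a cell with $i$ entries, of which $i'$ equal $V_2$ or $V_4$. Its cumulant has monomials of weights $i+i'-2,\ i+i'-4,\dots$. Each $V_2$ or $V_4$ in (A.1) carries a factor $h$, so the cell accounts for $h^{i+i'-2}$. Each $\theta$ carries one factor $h$, and all remaining powers of $h$ are even. This proves the claim about weights.

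Finally, $EW=1$ and

$$
\mathrm{Cov}(Z,W)=h\gamma,\qquad \mathrm{cum}(Z,Z,W)=h^2\kappa,\qquad \mathrm{Var}\,W=h^2(\kappa+2v)+O(h^4).
$$

For $\theta=0$, expand $t^\ell=Z^\ell\{1-\ell(W-1)/2+\ell(\ell+2)(W-1)^2/8+\cdots\}$. Up to $O(h^3)$, the first four moments are

$$
-h\gamma/2,\qquad 1+h^2(2\gamma^2+2v),\qquad -7h\gamma/2,\qquad 3+h^2(28\gamma^2-2\kappa+18v).
$$

The corresponding cumulants are $-h\gamma/2$, $1+h^2(7\gamma^2/4+2v)$, $6ha$ and $24h^2b$. The shift adds $h\theta-h\theta(W-1)/2$ to $t$, up to terms of order $h^3$. To order $h^2$, this changes the first cumulant by $h\theta$ and the second by $-h^2\gamma\theta$, and leaves the others unchanged. ∎

We next extract the leading term of each even Hermite moment. Assign to $h^kz^\ell$ the *defect* $(3k-\ell)/2$, which adds under multiplication. In $\sum_kh^k\chi_k$, the term $hz^3$ has defect 0. The terms $hz$ and $h^2z^4$ have defect 1, and $h^2z^2$ and $h^3z^5$ have defect 2. All other terms have defect at least 3. In particular,

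$$
E\,\mathrm{He}_\ell(\tilde t)=O(h^{\lceil\ell/3\rceil}). \tag{A.4}
$$

Apart from terms of defect at least 3, the exponential equals

$$
\exp(ahz^3)\big\{1+(\theta-\gamma/2)hz+bh^2z^4+qh^2z^2+eh^3z^5+\tfrac12b^2h^4z^8\big\}.
$$

Here $q=(\theta^2-2\gamma\theta)/2+\gamma^2+v$, and $e$ is $(\theta-\gamma/2)b$ plus the coefficient of $z^5$ in $\chi_3$.

Write $a^{[k]}=a^k/k!$, with $a^{[k]}=0$ for $k<0$. For even $\ell\ge2$ we obtain

$$
E\,\mathrm{He}_\ell(\tilde t)/\ell!=h^{2\lceil\ell/6\rceil}\{A_\ell+O(h^2)\}, \tag{A.5}
$$

where

$$
\begin{aligned}
A_{6i}&=a^{[2i]},\\
A_{6i+2}&=q\,a^{[2i]}+e\,a^{[2i-1]}+\tfrac12b^2a^{[2i-2]},\\
A_{6i+4}&=(\theta-\gamma/2)\,a^{[2i+1]}+b\,a^{[2i]} .
\end{aligned}\tag{A.6}
$$

The cases $\ell\le8$ give (3).

**Lemma 3** *Let $U$ have a fixed compactly supported density and let $U'$ be standard normal. Let $\Delta=h\theta$ with $\theta$ fixed, and let $\rho_n$ have a positive limit. For every $N$, the law of $t$ is within $o(h^N)$ in total variation of the signed density*

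$$
\phi(x)\sum_{\ell=0}^{3N}\mathrm{He}_\ell(x)\,E\,\mathrm{He}_\ell(\tilde t)/\ell!,
$$

*where $\phi$ is the standard normal density.*

**Proof 5 (Lemma 3)** We follow the change-of-variables method of Bhattacharya & Ghosh (1978). Theorem 19.5 of Bhattacharya & Ranga Rao (1976) gives the following. Suppose i.i.d. centered random vectors have nonsingular covariance and finite moments of order $s\ge3$, and some convolution power of their law has a nonzero absolutely continuous part. Then the law of their normalized sum is within $o(n^{-(s-2)/2})$ in total variation of its Edgeworth expansion with $s-2$ correction terms.

This applies to $(U,U^2-1)$ and to $(U',U'^2-1)$, because the sum of two independent copies has a density. So the law of $V$ is within $O(h^{N+1})$ of a Gaussian density multiplied by a polynomial in $h$ and the four coordinates, with bounded coefficients. Applying the theorem at higher orders shows that $V$ leaves the box $\mathcal B=[-\log n,\log n]^4$ with probability $O(h^k)$ for every $k$.

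On $\mathcal B$, (A.1) gives $\partial t/\partial V_1=\rho^{1/2}+O(h\log n)$. For large $n$, the map $V\mapsto(t,V_2,V_3,V_4)$ is therefore a diffeomorphism of $\mathcal B$ onto its image. The image lies between two centered boxes with sides of order $\log n$. By implicit differentiation, the inverse map and its Jacobian have Taylor coefficients in $h$ that are polynomials. Their $h$-derivatives of each fixed order are bounded by powers of $\log n$.

Change variables and expand through order $h^N$. The result is the limiting Gaussian density of $(Z,V_2,V_3,V_4)$, at the current $\rho_n$, multiplied by a polynomial. The integrated error is $O\{h^{N+1}(\log n)^C\}$. Integrating out the last three variables shows that the law of $t$ on $\{V\in\mathcal B\}$ is within an error of this order of $\phi Q_n$. Here $Q_n$ is a polynomial of bounded degree with bounded coefficients.

On $\mathcal B$, $\mathrm{He}_\ell(t)$ is bounded by a power of $\log n$. Off $\mathcal B$, the contribution to $E\,\mathrm{He}_\ell(\tilde t)$ is $o(h^N)$ by the Cauchy–Schwarz inequality. Hence

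$$
\int\mathrm{He}_\ell\,\phi\,Q_n=E\,\mathrm{He}_\ell(\tilde t)+o(h^N).
$$

Expand $Q_n$ in Hermite polynomials. By (A.4), the terms with $\ell>3N$ are $o(h^N)$. ∎

**Proof 6 (Lemma 1)** Evaluate all parameters at the limits of $\rho_n$ and $\lambda_n$, so that $\gamma=\rho^{3/2}EU^3$ and $\kappa=\rho^2(EU^4-3)$. We use only laws with $EU^5=0$. Each $A_\ell$ is then a polynomial in $(\theta,\gamma,b)$. By the weight statement in Lemma 2, $e$ is affine in $b$ and changes sign under $(\theta,\gamma)\mapsto(-\theta,-\gamma)$.

*Step 1: matching all leading terms.* Choose $\Gamma'\in(c/2,\Gamma)$ and put $a_0=\Gamma'/3$. Give $a=-\gamma/3$ an even, continuous, strictly positive density $\psi$ on $[-a_0,a_0]$, chosen so that $4E\gamma^2>c^2$. We construct two laws $\pi_0,\pi_1$ of $(\theta,\gamma,b)$, both with this marginal for $a$.

Let $\theta=0$ under $\pi_0$, and $\theta=2\gamma=-6a$ under $\pi_1$. Then $q$ is the same function of $a$ under both laws. For a negative constant $\beta$ to be chosen, require

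$$
E_0(b\mid a)=\beta,\qquad E_1(b\mid a)=\beta+I_1(a),\qquad I_1(a)=\frac1{\psi(a)}\int_{-a_0}^a(-6x)\psi(x)\,dx .
$$

The function $I_1$ is even and vanishes at $\pm a_0$.

Since $e$ is affine in $b$, these conditional means determine $J(a)=E_1(e\mid a)-E_0(e\mid a)$. The function $J$ is odd, and it is $O(|\beta|)$ uniformly in $a$ as $\beta\to-\infty$. Require further that

$$
E_1(b^2\mid a)-E_0(b^2\mid a)=2I_2(a),\qquad I_2(a)=\frac1{\psi(a)}\int_{-a_0}^aJ(x)\psi(x)\,dx .
$$

The function $I_2$ also vanishes at $\pm a_0$.

This last requirement prescribes the difference of the conditional variances of $b$ to be $2I_2-2\beta I_1-I_1^2=O(|\beta|)$. Take its positive part as the variance under $\pi_1$ and its negative part as the variance under $\pi_0$. Use two-point conditional laws, symmetric about their means. Then $b=\beta+O(|\beta|^{1/2})$, so $b\in[2\beta,\beta/2]$ when $|\beta|$ is large.

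The expectations of $A_{6i}$ and of $A_2$ agree under the two laws. By (A.6),

$$
(E_1-E_0)A_{6i+4}=\int_{-a_0}^{a_0}\big(\psi I_1a^{[2i+1]}\big)'\,da=0\qquad(i\ge0),
$$

$$
(E_1-E_0)A_{6i+2}=\int_{-a_0}^{a_0}\big(\psi I_2a^{[2i-1]}\big)'\,da=0\qquad(i\ge1).
$$

So this one pair of laws matches every $A_\ell$.

*Step 2: realizing the parameters.* Let

$$
\Omega=\{(\theta,\gamma,b):|\theta|\le2\Gamma',\ |\gamma|\le\Gamma',\ 2\beta\le b\le\beta/2\},
$$

and let $\Omega_0$ be its subset with $\theta=0$. Recall that $\kappa=6\gamma^2+3v-12b$. Fix $|\beta|$ large enough for Step 1, and so that the prescribed moments satisfy $EU^4>1+(EU^3)^2$ throughout $\Omega$.

The vectors of first five moments of compactly supported densities form a convex set. We claim that each prescribed vector $(0,1,EU^3,EU^4,0)$ is interior to it. Otherwise, separation gives a nonconstant polynomial of degree at most five that is nonnegative on $\mathbb R$ and has formal expectation zero. Such a polynomial is a sum of squares of polynomials of degree at most two. Its formal expectation is positive, because the $3\times3$ moment matrix is positive definite. This contradiction proves the claim.

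By compactness, finitely many simplices in this convex set cover all the prescribed vectors. Every point of $\Omega$ is therefore realized by a density on a common interval $[-B,B]$. Nothing so far depends on $N$.

*Step 3: room for perturbation.* Fix an even $N$ and let $A=(A_2,A_4,\dots,A_{3N})$. Let $\mathcal C$ be the set of vectors $\int A\,d\pi_1'-\int A\,d\pi_0'$, where $\pi_0'$ is a law on $\Omega_0$ and $\pi_1'$ is a law on $\Omega$ with $\int\theta^2d\pi_1'>c^2$. This set is convex, and it contains zero by Step 1. We claim that zero is an interior point.

If not, some $u\ne0$ satisfies $u\cdot x\ge0$ for all $x\in\mathcal C$. Mix $\pi_0$ and $\pi_1$ with equal small point masses at arbitrary $\omega_0\in\Omega_0$ and $\omega_1\in\Omega$. The strict constraint on $\theta^2$ survives, so

$$
u\cdot A(\omega_1)\ge u\cdot A(\omega_0).
$$

Thus $u\cdot A$ is constant on $\Omega_0$, and this constant is its minimum on $\Omega$.

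On $\Omega_0$, the coefficient of $b^2$ is $\frac12\sum_{i\ge1}u_{6i+2}a^{[2i-2]}$. It must vanish identically, so $u_{6i+2}=0$ for $i\ge1$. The coefficient of $b$ is then $\sum_iu_{6i+4}a^{[2i]}$, so every $u_{6i+4}=0$.

On $\Omega$, the function $u\cdot A$ now differs from its minimum by $u_2(\theta^2-2\gamma\theta)/2$. Since $\theta^2-2\gamma\theta$ takes both signs, $u_2=0$. Finally, $\sum_{i\ge1}u_{6i}a^{[2i]}$ is constant, so $u=0$. This contradiction proves the claim.

*Step 4: exact matching.* Choose a simplex with vertices in $\mathcal C$ and zero in its interior. By Carathéodory's theorem applied to $(A,\theta^2)$, each vertex arises from a finitely supported pair of laws. For each of the finitely many support points, fix a law $F$ from Step 2.

In each vertex, replace $A_\ell$ by the exact quantity $h^{-2\lceil\ell/6\rceil}E\,\mathrm{He}_\ell(\tilde t)/\ell!$. By (A.5), the new vertices converge to the old ones. For large $n$, zero is therefore a convex combination of the new vertices. Mix the pairs of laws with these weights to obtain $\pi_{0n}$ and $\pi_{1n}$.

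Property (a) holds for large $n$ because $\Gamma'<\Gamma$. Property (b) holds because each of the finitely many pairs satisfies the strict constraint. The two mixtures have exactly equal values of $E\,\mathrm{He}_\ell(\tilde t)$ for every even $\ell\le3N$.

Multiplication by $\varepsilon$ removes the odd terms from the expansion in Lemma 3. Applying that lemma to each of the finitely many pairs $(\theta,F)$ proves (c). ∎
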